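# Strict $L_\infty$ Isotonic Regression in Near-Linear Time, with Lower Bounds for Basic and Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

Data on a directed acyclic graph (DAG) can have many $L_\infty$ isotonic regressions. The best behaved is the strict regression, but its known time bounds for general DAGs are at least quadratic. For a DAG with $n$ vertices and $m$ edges we determine it exactly and deterministically in $O(m\log n+n\log^2 n)$ time. This holds for positive weights, and for simple penalty functions whose values and pairwise means take unit time to compute. For unweighted data, or polynomially bounded integer data, the time is $O(m\log n)$. The Basic and Prefix regressions had seemed to be cheaper substitutes. We show that they require $\Omega(n^2)$ queries for simple penalty functions, and that for weighted data an $O(m^{2-\delta})$ algorithm, for any $\delta>0$, would refute the $k$-cycle hypothesis. We also show that Prefix is the largest monotonic regression mapping, and that strict regression is P-complete.

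**Keywords:** isotonic regression, $L_\infty$, strict, lexicographic, monotonic mapping, penalty function

## 1 Introduction

Let $G=(V,E)$ be a DAG with $n$ vertices and $m$ edges, and write $u\preceq v$ if $u=v$ or there is a path from $u$ to $v$. A real-valued function $g$ on $V$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. Given values $f$ and positive weights $w$, an $L_\infty$ *isotonic regression* is an isotonic $g$ minimizing
$$\max_{v\in V}\; w(v)\,|f(v)-g(v)|.$$
There are usually many. For the unweighted values $(6,0,4)$ on a linear order, $(3,3,x)$ is optimal for every $x\in[3,7]$, although only $x=4$ avoids a needless error.

Stout [15] compared several rules for making this choice. Min and Max are the pointwise extremes and Avg is their average. They are fast, but increasing the data can decrease the regression. Basic and Prefix do not have this defect, though in the example both choose $x=5$. Strict minimizes the largest error, then the second largest, and so on. It is also the limit of $L_p$ isotonic regression as $p\to\infty$ [12].

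The known algorithms become slower as the behavior improves. Min, Max and Avg take $O(m\log n)$ time [15], improving on Kaufman and Tamir [9], and $O(m)$ expected time by an algorithm of Kyng, Rao and Sachdeva [10]. Basic and Prefix take $O(T+n^2)$ time [15], where $T=\min\{nm,n^\omega\}$ is the time to find the transitive closure and $\omega$ is an exponent for matrix multiplication. For Strict the best bounds we know of are $O(T+n^2\log n)$ [12] and $O(nm)$ expected [10]. Stout ends [15] by pointing to this inverse relationship between speed and quality.

We show that the relationship comes from the algorithms, and that Strict costs only logarithmic factors more than reading the input. It is Basic and Prefix that are expensive.

| Regression | Earlier bounds | This paper |
|---|---|---|
| Strict, weighted data | $O(T+n^2\log n)$; $O(nm)$ expected | $O(m\log n+n\log^2 n)$ |
| Strict, simple penalties | $O(T+n^2\log n)$ | $O(m\log n+n\log^2 n)$ |
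| Basic and Prefix, weighted data | $O(T+n^2)$ | not $O(m^{2-\delta})$, assuming the $k$-cycle hypothesis |
| Basic and Prefix, simple penalties | $O(T+n^2)$ for Prefix | $\Omega(n^2)$, even on a linear order |

The earlier algorithms for Strict find its level sets one at a time, in order of decreasing error. We instead ask which vertices have regression values above a threshold. Partitioning of this kind is well known for $p<\infty$, where each step is a minimum cut problem [7, 13], and it is used in [15] to find an $L_\infty$ regression with values in a finite set. For Strict the cut can be found greedily, and good thresholds can be found without examining the graph.

Section 2 gives definitions and a characterization of Strict. Section 3 gives the algorithm. Section 4 identifies the largest and smallest monotonic mappings, and Section 5 proves the lower bounds for Basic and Prefix. Section 6 considers parallel computation, and Section 7 has concluding remarks.

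## 2 Background

We assume $m\ge n-1$. For sparser graphs, $m$ should be read as $m+n$.

### 2.1 Errors and Means

Let $\mathrm{err}(v,x)$ be the error of using regression value $x$ at $v$. For weighted data it is $w(v)|f(v)-x|$. More generally, a *simple penalty function* is any $\mathrm{err}(v,\cdot)$ that is continuous, is zero at $f(v)$, strictly decreases to the left of $f(v)$, and strictly increases to the right. Each vertex may have its own. These include the simple penalty functions of [15, Section 7].

Define the *signed error* by
$$s_v(x)=\begin{cases}\mathrm{err}(v,x)&x\ge f(v)\\ -\mathrm{err}(v,x)&x<f(v).\end{cases}$$
It is continuous and strictly increasing. Hence $s_u+s_v$ has a unique zero, denoted $\mathrm{mean}(u,v)$, which lies between $f(u)$ and $f(v)$. Thus
$$s_u(t)+s_v(t)\ \text{ has the same sign as }\ t-\mathrm{mean}(u,v).\tag{1}$$
At their mean $u$ and $v$ have the same error, denoted $\mathrm{mean\_err}(u,v)$. For weighted data the mean is the usual weighted average. As in [15], arithmetic, comparisons, and evaluations of err and mean take unit time.

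### 2.2 Regression Mappings

A pair $u\preceq v$ with $f(u)\ge f(v)$ is *violating*. For weighted data, the optimal error is the largest mean_err of a violating pair [15, Section 2]. It follows that if $u,v$ attain this maximum then every $L_\infty$ isotonic regression equals $\mathrm{mean}(u,v)$ at both of them.

A *regression mapping* selects an $L_\infty$ isotonic regression for each input. It is *monotonic* if, for fixed $G$ and $w$, increasing data values never decreases a regression value. We use the following mappings.

- $\mathrm{Basic}(x)$ is the mean of a violating pair $u\preceq x\preceq v$ with largest mean_err.
- $\mathrm{Prefix}(x)=\min\{\mathrm{pre}(v):v\succeq x\}$, where $\mathrm{pre}(v)=\max\{\mathrm{mean}(u,v):u\preceq v\}$.
- $\mathrm{Suffix}(x)=\max\{\mathrm{suf}(u):u\preceq x\}$, where $\mathrm{suf}(u)=\min\{\mathrm{mean}(u,v):v\succeq u\}$.
- Strict is the isotonic function whose errors, listed in decreasing order, are lexicographically smallest.

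Basic, Prefix and Strict are monotonic regression mappings [15]. So is Suffix, which is obtained from Prefix by reversing the edges and negating the values. All four definitions also apply to simple penalty functions.

### 2.3 Balanced Functions

Call an isotonic function $g$ *balanced* if the following hold at every vertex $v$, where $c=g(v)$.

- If $f(v)>c$, there is an $x\succeq v$ with $g(x)=c$, $f(x)<c$, and $\mathrm{err}(x,c)\ge\mathrm{err}(v,c)$.
- If $f(v)<c$, there is an $x\preceq v$ with $g(x)=c$, $f(x)>c$, and $\mathrm{err}(x,c)\ge\mathrm{err}(v,c)$.

We call $x$ a *witness* for $v$. Related descriptions of lexicographic optima appear in [11, 12]. We include a proof since we need the result for penalty functions.

**Lemma 1** *For simple penalty functions there is exactly one balanced isotonic function, and it is Strict. Each of its values $c$ equals $\mathrm{mean}(u,v)$ for some vertices $u,v$, possibly equal, with regression value $c$.*

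*Proof:* Suppose that two functions agree outside a set $D$, and that one of them has a strictly larger maximum error on $D$. Then its sorted list of errors is lexicographically larger. We use this twice.

The isotonic functions with values in $[\min f,\max f]$ form a compact set, on which the $i$th largest error is continuous. Minimizing these errors in turn gives a lexicographic minimum $g$ within this set.

Suppose $f(v)>g(v)$ and $v$ has no witness. Let $D=\{x\succeq v:g(x)=g(v)\}$. The maximum error on $D$ is positive and is attained only at vertices with $f(x)>g(x)$. A successor of a vertex of $D$ is either in $D$ or has a strictly larger value. Thus a small increase of $g$ on $D$ stays within the compact set and decreases the maximum error on $D$, a contradiction. The case $f(v)<g(v)$ is symmetric, so $g$ is balanced.

Now let $g$ be any balanced function and let $h\ne g$ be isotonic. Let $D$ be the set where they differ, and let $v\in D$ have the largest error under $g$, say $e$. We claim that $h$ has an error greater than $e$ on $D$.

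If this does not occur at $v$ then $e>0$, and by symmetry we may assume $g(v)<f(v)$. Then $h(v)>g(v)$. For a witness $x$ of $v$,
$$h(x)\ge h(v)>g(v)=g(x)>f(x).$$
Thus $x\in D$ and $\mathrm{err}(x,h(x))>\mathrm{err}(x,g(x))\ge e$, proving the claim. Therefore $g$ is the unique lexicographic minimum among all isotonic functions.

Finally, among the vertices with value $c$ let $v$ have the largest error. If this error is zero then $c=\mathrm{mean}(v,v)$. Otherwise its witness $x$ has the same error on the opposite side, so $c=\mathrm{mean}(v,x)$. $\square$

## 3 Strict Regression for Arbitrary Partial Orders

We will show:

**Theorem 2** *The strict isotonic regression on a DAG can be determined, deterministically, in*

a) *$O(m\log n+n\log^2 n)$ time for positive weights or simple penalty functions,*

b) *$O(m\log n)$ time for unweighted data,*

c) *$O(m\log n)$ time, on a word RAM, if the values and positive weights are integers of magnitude $n^{O(1)}$.*

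The algorithm has two parts. One splits the vertices at a given threshold, and the other chooses the threshold.

### 3.1 Splitting at a Threshold

Given $t$, call $v$ *high* if $f(v)>t$ and *low* otherwise. High vertices would prefer regression values above $t$, and low ones would not. For $L_p$ these preferences are weighed against each other by a minimum cut. As $p$ grows each preference outweighs all smaller ones combined, which suggests Algorithm A. The proof does not use this limit.

```
sort the vertices by decreasing err(v,t), with low before high in ties
for each vertex v in this order
    if v is unmarked then
        if v is high then mark v and all of its successors "up"
        else mark v and all of its predecessors "down"
```

Algorithm A: Splitting at the threshold $t$

**Lemma 3** *Let $g$ be the strict regression. Algorithm A marks $v$ up if $g(v)>t$ and down if $g(v)\le t$. It takes $O(m+n\log n)$ time.*

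*Proof:* After each turn the up vertices are closed under successors, the down vertices are closed under predecessors, and every vertex that has had its turn is marked. Assume that all marks so far are correct, and let $v$ be unmarked at its turn. Since $g$ is isotonic, it suffices to show that the mark given to $v$ is correct. Let $c=g(v)$.

Suppose $v$ is high but $c\le t$. Then $f(v)>c$, so $v$ has a witness $x\succeq v$ with $f(x)<c\le t$, and
$$\mathrm{err}(x,t)\ge\mathrm{err}(x,c)\ge\mathrm{err}(v,c)\ge\mathrm{err}(v,t).$$
Since $x$ is low, it has already had its turn. Its mark is correct and $g(x)=c\le t$, so it is down. But then its predecessor $v$ is marked, a contradiction.

Suppose $v$ is low but $c>t$. Then $v$ has a witness $x\preceq v$ with $f(x)>c>t$, and
$$\mathrm{err}(x,t)>\mathrm{err}(x,c)\ge\mathrm{err}(v,c)>\mathrm{err}(v,t).$$
Thus $x$ has had its turn and is up, so again $v$ is marked, a contradiction.

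Because the marks are correct, a search never meets a vertex with the opposite mark. It need not continue through one with the same mark. Hence the searches take $O(m)$ time in total. $\square$

### 3.2 Choosing a Threshold

For $U\subseteq V$ and $a<b$, a *candidate* is an ordered pair $(u,v)\in U\times U$ with $a<\mathrm{mean}(u,v)<b$. We do not require $u$ and $v$ to be comparable, so no information about the transitive closure is needed. There may be $|U|^2$ candidates, and we must find an approximate median without listing them.

Describing the crossings in an interval by the orderings at its ends is familiar from slope selection [4]. Here the penalties are not lines, and the decreasing parts of two of them may cross any number of times. We use only (1), through an exchange argument similar to those used in searching for saddlepoints [3].

**Lemma 4** *Let $|U|=k$ and let $K$ be the number of candidates. In $O(k\log 2k)$ time one can either determine that $K=0$, or find a candidate mean $t$ such that at least $K/32$ candidates have mean $\le t$ and at least $K/32$ have mean $\ge t$.*

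*Proof:* A *block* is a nonempty product $X\times Y$ consisting entirely of candidates. We first find disjoint blocks that contain at least $K/2$ candidates and satisfy $\sum(|X|+|Y|)=O(k\log 2k)$.

Represent each $u\in U$ by a red point $(s_u(a),s_u(b))$ and a blue point $(-s_u(a),-s_u(b))$. By (1), $(u,v)$ is a candidate iff red $u$ is strictly to the left of, and strictly above, blue $v$.

Sort the points from left to right, with blue before red in ties, and build a balanced binary tree on this order. For each candidate there is exactly one node with the red point in its left subtree and the blue point in its right subtree. Merging from the leaves upward gives the points of every subtree in order of height.

Consider one node, and let $y_1,y_2,\ldots$ be the blue points of its right subtree in order of increasing height. A red point $u$ of its left subtree forms candidates with an initial segment $y_1,\ldots,y_{\ell(u)}$. One merge finds all of the lengths $\ell(u)$. For each $j\ge0$ form the block
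$$X=\{u:2^j\le \ell(u)<2^{j+1}\},\qquad Y=\{y_1,\ldots,y_{2^j}\},$$
provided $X$ is nonempty. These blocks contain at least half of the node's candidates. Their sets $X$ are disjoint and the sizes of their sets $Y$ are distinct powers of 2, so their total size is linear in the size of the subtree. Summing over the nodes gives the stated size and time bounds. If there are no blocks then $K=0$.

For a block $X\times Y$, let $q=\max\{|X|,|Y|\}$ and $r=\min\{|X|,|Y|\}$. Form $q$ *samples* $(u_i,v_i)$ by going once through the larger set while cycling through the smaller. Give each sample weight $r$, so that the samples of the block have total weight $|X||Y|$. Let $t$ be a weighted median of the means of all samples from all blocks. It can be found in time linear in the number of samples.

Fix a block, let $I=\{i:\mathrm{mean}(u_i,v_i)\le t\}$, and write $|I|=\alpha q$. For $i,j\in I$, (1) gives
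$$\big(s_{u_i}(t)+s_{v_j}(t)\big)+\big(s_{u_j}(t)+s_{v_i}(t)\big)\ge0,$$
so at least one of $(u_i,v_j)$ and $(u_j,v_i)$ has mean $\le t$. Thus at least $|I|^2/2$ index pairs $(i,j)$ have $\mathrm{mean}(u_i,v_j)\le t$. A candidate in the block arises from at most $\lceil q/r\rceil\le 2q/r$ index pairs. Hence the block has at least $\alpha^2|X||Y|/4$ candidates with mean $\le t$.

By the choice of $t$, the average of $\alpha$ over the blocks, weighted by $|X||Y|$, is at least $1/2$. By convexity the average of $\alpha^2$ is at least $1/4$. The number of candidates with mean $\le t$ is therefore at least $\frac1{16}\sum|X||Y|\ge K/32$. The argument for means $\ge t$ is symmetric. $\square$

### 3.3 The Complete Algorithm

```
Solve(U, a, b)          {U is the set of v with a < Strict(v) <= b}
    if U is empty then return
    if there are no candidates then set Strict(v) = b for all v in U
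    else
        choose t by Lemma 4
        apply Algorithm A, with threshold t, to the subgraph induced by U
        Solve(down vertices, a, t)
        Solve(up vertices, t, b)
```

Algorithm B: Determining Strict, starting with Solve$(V,\ \min f-1,\ \max f)$

*Proof of Theorem 2:* Let $g$ be the strict regression. We show that every call has $U=\{v:a<g(v)\le b\}$. This holds initially, since every value of $g$ is a mean.

If it holds for a call, then a path between two vertices of $U$ stays in $U$, because $g$ is isotonic. Witnesses for vertices of $U$ are also in $U$. Thus $g$ restricted to $U$ is balanced on the induced subgraph, and by Lemma 1 it is the strict regression there. Lemma 3 now shows that the property holds for both recursive calls.

If there are no candidates, then Lemma 1 shows that no vertex of $U$ has a value in $(a,b)$. All of the values are then $b$, so the output is correct.

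For a), initially there are at most $n^2$ candidates. A recursive call excludes either all means $\le t$ or all means $\ge t$, so it has at most $31/32$ of its parent's candidates. The depth is therefore $O(\log n)$. Calls at the same depth have disjoint vertex sets, and edges between the two sides of a split are discarded. By Lemmas 3 and 4 each depth takes $O(m+n\log n)$ time.

For b), sort by $f$ once and retain this order in every subproblem. The order needed by Algorithm A is then obtained by merging the low and high vertices. For each $u$, the vertices that form candidates with it are consecutive, and all of these runs can be found in a linear scan. Following Johnson and Mizoguchi [8], take the middle candidate of each nonempty run, weight it by the length of the run, and let $t$ be the weighted median of their means. At least $K/4$ candidates have mean $\le t$ and at least $K/4$ have mean $\ge t$. Each depth now takes $O(m)$ time.

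For c), let $W=n^{O(1)}$ bound the data. Use $t=(a+b)/2$, with no test for candidates, until $b-a<1/(4W^2)$. This requires $O(\log n)$ depths. At each depth the errors, multiplied by a common power of 2, are integers of size $n^{O(1)}$. One radix sort therefore orders all of the subproblems in $O(n)$ time.

Means have denominators at most $2W$, so distinct means differ by at least $1/(4W^2)$. Hence all candidates remaining in a subproblem have the same mean. Algorithm B finishes within two more depths, taking $O(m+n\log n)$ additional time. $\square$

The improvement is largest for sparse DAGs, such as those arising from several independent variables.

**Corollary 5** *Fix $d\ge2$. For positive weights or simple penalty functions, Strict can be determined in $O(n\log^2n)$ time on a $d$-dimensional grid of $n$ points, and in $O(n\log^d n)$ time on $n$ distinct points of $\mathbb R^d$ with the componentwise order.*

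*Proof:* A grid has $O(n)$ edges. For arbitrary points, Stout [14] constructs in $O(n\log^{d-1}n)$ time a DAG of that size containing the points, with a path from one point to another iff they are so ordered. Its additional vertices have no data.

In Algorithm A the additional vertices are marked by the searches but take no turns, and they are ignored when choosing thresholds. None receives both marks, since it would lie on a path from an up point to a down point. Each goes to the subproblem given by its mark, or is discarded if it has none. Every vertex on a path between two up points is up, and likewise for down, so each subproblem represents the correct order on its points. Each of the $O(\log n)$ depths takes $O(n\log^{d-1}n)$ time. $\square$

## 4 Monotonic Regression Mappings

Prefix was introduced in [15] because it is convenient to compute. It also has an intrinsic meaning: it is the counterpart of Max among monotonic mappings.

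**Theorem 6** *For data with positive weights, every monotonic regression mapping $M$ satisfies $\mathrm{Suffix}\le M\le\mathrm{Prefix}$ pointwise.*

*Proof:* Fix $v$, and let $t=\mathrm{pre}(v)$, $\epsilon=\mathrm{err}(v,t)$ and $C=\max f$. Note that $f(v)\le t\le C$. If $u\preceq v$ and $f(u)>t$, then $\mathrm{mean}(u,v)\le t$ and (1) give $\mathrm{err}(u,t)\le\epsilon$. Define $f'\ge f$ by
$$f'(u)=\begin{cases}f(v)&u=v\\ \max\{f(u),t\}&u\prec v\\ C&\text{otherwise.}\end{cases}$$
The function that equals $t$ on $\{u:u\preceq v\}$ and $C$ elsewhere is isotonic, and its error for $f'$ is at most $\epsilon$. Thus every $L_\infty$ isotonic regression of $f'$ is at most $f(v)+\epsilon/w(v)=t$ at $v$. For $x\preceq v$ we obtain
$$M(f)(x)\le M(f)(v)\le M(f')(v)\le\mathrm{pre}(v).$$
Minimizing over $v\succeq x$ gives the upper bound. The lower bound is symmetric. $\square$

Two other desirable properties considered in [15] therefore follow from monotonicity alone. Since $M(f)(v)$ lies between $\mathrm{suf}(v)$ and $\mathrm{pre}(v)$, it is within the range of the data. Further, the error at $v$ is at most the mean_err of some violating pair containing $v$. Thus if $M$ attains the maximum error at $v$, then all $L_\infty$ isotonic regressions agree there.

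## 5 Lower Bounds for Basic and Prefix

Theorem 2 shows that monotonicity is inexpensive. The cost of Basic and Prefix comes from a different property. Call a regression mapping *local* if its value at a sink $v$ is unaffected by the data values outside $\{u:u\preceq v\}$. Basic and Prefix are local by definition. Strict is not, because a predecessor of $v$ may be held down by a vertex incomparable to $v$.

### 5.1 Weighted Data

**Theorem 7** *Let $H$ be a DAG and let $(a_1,b_1),\ldots,(a_q,b_q)$ be pairs of its vertices. In linear time one can add $2q$ vertices and $2q$ edges, and assign integer values and positive integer weights of size $O(q^3)$, so that the output of any local regression mapping shows for every $i$ whether $a_i\preceq b_i$.*

*Proof:* For each $i$ add a source $u_i$ with an edge to $a_i$, and a sink $v_i$ with an edge from $b_i$. The vertices of $H$ have value 0 and weight 1. Set
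$$f(u_i)=\lceil 8q^3/i\rceil,\qquad f(v_i)=0,\qquad w(u_i)=w(v_i)=i^2 .$$
Without the rounding, $\mathrm{mean}(u_j,v_i)$ would be
$$\frac{8q^3j}{i^2+j^2}=\frac{4q^3}{i}-\frac{4q^3(i-j)^2}{i\,(i^2+j^2)}.$$
The term subtracted is 0 if $j=i$ and is at least 2 otherwise. Rounding adds less than 1. Hence $\mathrm{pre}(v_i)\ge4q^3/i$ iff $u_i\preceq v_i$, which holds iff $a_i\preceq b_i$.

It remains to show that every local mapping has the value $\mathrm{pre}(v_i)$ at $v_i$. By locality we may raise all values outside $\{x:x\preceq v_i\}$ to $\max f$. If no $u_j$ precedes $v_i$ then the data is now isotonic, and the regression value is $0=\mathrm{pre}(v_i)$.

Otherwise the violating pairs with positive mean_err are the pairs $u_j\prec x$ with $x\preceq v_i$. For such a pair $f(x)=0$ and $w(x)\le w(v_i)$, so
$$\mathrm{mean\_err}(u_j,x)\le\mathrm{mean\_err}(u_j,v_i)=w(v_i)\,\mathrm{mean}(u_j,v_i).$$
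The largest mean_err is therefore attained by a pair $u_j,v_i$ whose mean is $\mathrm{pre}(v_i)$. Every $L_\infty$ isotonic regression takes this value at $v_i$. $\square$

The *$k$-cycle hypothesis* [2] states that for every $\delta>0$ there is a $k$ for which no $O(m^{2-\delta})$ algorithm decides whether a directed graph with $m$ edges has a cycle of length $k$. Standard reductions to reachability now give the following.

**Corollary 8** *Let $M$ be Basic, Prefix, or any other local regression mapping, applied to polynomially bounded integer data.*

a) *If $M$ can be determined in $O(m^{2-\delta})$ time for some $\delta>0$, then the $k$-cycle hypothesis is false.*

b) *If $M$ can be determined in $O(n^\gamma)$ time, where $\gamma\ge2$, then triangles in graphs with $n$ vertices can be detected in $O(n^\gamma)$ time.*

*Proof:* For a), fix $k$. Color coding [1] gives $O(\log n)$ colorings with colors $0,\ldots,k-1$ such that any $k$ vertices receive distinct colors in one of them. Try each coloring with every permutation of its colors. Keep only the edges from color $c$ to color $c+1 \bmod k$. Split each vertex of color 0 into a source $a_i$ with its outgoing edges and a sink $b_i$ with its incoming edges. The result is a DAG, and the original graph has a $k$-cycle iff $a_i\preceq b_i$ for some $i$ in some trial. By Theorem 7 the total time is $O(m^{2-\delta}\log n)$, with the same $\delta$ for every $k$.

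For b), take four copies of the vertex set, and join a vertex in each of the first three copies to its neighbors in the next. A vertex is in a triangle iff its first copy reaches its last. $\square$

Thus a polynomial improvement on using the transitive closure would give new algorithms for cycle detection, in both the sparse and the dense case. On the same inputs Strict takes $O(m\log n)$ time.

### 5.2 Penalty Functions

For penalty functions no hypothesis is needed. A *query* evaluates err, mean, or mean_err, or returns the endpoints of $\{x:\mathrm{err}(v,x)\le\epsilon\}$. These are the operations permitted in [15].

**Theorem 9** *Let $n$ be even. A deterministic algorithm that determines Basic or Prefix for simple penalty functions, accessed only through queries, makes at least $n^2/4$ queries on some linear order of $n$ vertices. A randomized algorithm that is correct with probability at least $2/3$ makes at least $n^2/12$ queries in expectation on some such input.*

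*Proof:* Let $k=n/2$ and use the order $u_1\prec\cdots\prec u_k\prec v_1\prec\cdots\prec v_k$. In the *base instance*, $f(u_i)=k+1$, $f(v_j)=0$, and
$$\mathrm{err}(u_i,x)=|k+1-x|,\qquad \mathrm{err}(v_j,x)=\frac{k+1-j}{j}\,|x| .$$
Thus $\mathrm{mean}(u_i,v_j)=j$.

*Instance $(i,j)$* is obtained by adding $\max\{0,\ \frac14-\frac12|x-j|\}$ to $\mathrm{err}(u_i,x)$. This penalty is still simple. The change moves $\mathrm{mean}(u_i,v_j)$ into $(j,j+\frac12)$ and leaves the mean of every other pair of vertices unchanged.

In all of these instances $\mathrm{mean}(u_h,v_l)$ increases with $l$, for each $h$. Hence $\mathrm{pre}(v_l)$ increases with $l$, while $\mathrm{mean\_err}(u_h,v_l)$ decreases. It follows that
$$\mathrm{Basic}(v_j)=\mathrm{Prefix}(v_j)=\max_h\,\mathrm{mean}(u_h,v_j).$$
This is $j$ in the base instance and is greater than $j$ in instance $(i,j)$.

The intervals $(j-\frac12,j+\frac12)$ are disjoint, and altering a penalty on one of them does not change the set of errors it takes there. Therefore any one query distinguishes at most one of the $k^2$ altered instances from the base instance.

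When run on the base instance, a deterministic algorithm must make a distinguishing query for every $(i,j)$. A randomized algorithm must do so with probability at least $1/3$ for every $(i,j)$, since until such a query is made its runs on the two instances are identical. Summing over $(i,j)$ gives the bounds. $\square$

In particular, the $O(n^2)$ bound for Prefix on a linear order in [15, Corollary 14] is optimal. The $O(n^2\log n)$ bound given there for Strict is reduced by Theorem 2 to $O(n\log^2n)$.

## 6 Parallel Computation

For integer data, Min, Max, Avg, Basic and Prefix are all in NC. The transitive closure is in NC, and given the closure each of them is obtained from maxima and minima of polynomially many simple expressions. In contrast, Algorithm A is sequential, and this cannot be avoided unless $\mathrm{NC}=\mathrm P$. The proof is modeled on the one for the lexicographically first maximal independent set [5].

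**Theorem 10** *Deciding whether $\mathrm{Strict}(v)>0$ is P-complete under logspace reductions, even for unweighted integer values in $[-n,n]$ on a DAG with no path of two edges.*

*Proof:* The problem is in P by Theorem 2. We reduce from the evaluation of monotone circuits, which is P-complete [6].

Regard a true input as an AND gate with no inputs, and a false input as an OR gate with no inputs. By inserting gates with one input, we may assume that every wire joins an AND gate and an OR gate. Number the gates $1,\ldots,n$ so that each gate follows its inputs.

Gate $i$ becomes a vertex with value $n+1-i$ if it is an AND gate, and $-(n+1-i)$ if it is an OR gate. Each wire becomes an edge from its AND end to its OR end, whichever way the wire runs. There is no path of two edges.

Apply Algorithm A with $t=0$. The gates take their turns in numerical order. An AND gate has no predecessors in the DAG, so it can be marked up only at its own turn. Similarly, an OR gate can be marked down only at its own turn. The neighbors that take their turns before a gate are precisely its inputs.

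Consequently an AND gate is down iff one of its inputs is down, and an OR gate is up iff one of its inputs is up. By induction the up gates are the true ones. By Lemma 3 the circuit is true iff Strict is positive at its output gate. $\square$

## 7 Final Comments

Algorithm B determines the strict regression on an arbitrary DAG using sorting, selection and graph search. It needs neither the transitive closure nor parametric search. For unweighted data, for polynomially bounded integer data, or when $m=\Omega(n\log n)$, it matches the $O(m\log n)$ bound that [15] obtained for Min. Specialized algorithms for weighted data on linear and tree orders appear in [12, 16], and we claim no improvement there.

There are still tradeoffs in choosing a regression, but they differ from the one suggested by earlier algorithms. Monotonicity, and even lexicographic optimality, can be had in near-linear time. Locality requires essentially quadratic time on sparse DAGs, assuming the $k$-cycle hypothesis. Lexicographic optimality rules out an NC algorithm, assuming $\mathrm{NC}\ne\mathrm P$.

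It would be interesting to remove the $n\log^2n$ term for real weights. Algorithm A sorts again at every threshold, and we do not know how to avoid this. We also do not know whether any monotonic mapping can be determined for weighted data in $O(m)$ expected time, as Min can [10].

Finally, the greedy split depends on regression values being free to move by small amounts. Suppose they are restricted to $\{0,1\}$, the data is unweighted, and every edge goes from a vertex with value 1 to a vertex with value 0. Then lexicographic minimization is the minimum vertex cover problem for a bipartite graph. Thus the tie-breaking question for restricted values raised in [15, Section 6] requires more than Algorithm A.
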